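# Pure Drift and Martingale Play Determine the Value of Sequential Games with Bounded Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $n$-step hedging game in which the player holds at most $B$ shares, and each return has conditional second moment at most $h_n^2=e^{c/n}-1$ and size at most $\zeta_n$. Chen showed that pure drift is exactly optimal for the adversary, beyond a threshold, when the loss is convex, nondecreasing and piecewise linear and $\zeta_n=h_n$. The last condition excludes the calibration of Abernethy, Frongillo and Wibisono (AFW), where $\zeta_n/h_n\to\infty$.

With $\alpha_n=(1+h_n)^n$, we prove the *exact identity* $V_n^B(s)=g(s\alpha_n)-Bs(\alpha_n-1)$ beyond a smaller threshold, for *every* support radius and *every* Lipschitz loss $g$ with an affine tail of slope above $B$. It also holds for smooth tails. Our threshold is sharp. For a call with strike $K$ under the AFW calibration, the identity holds if and only if
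$$s\alpha_n\ \ge\ \frac{K}{1-B}\Big[1+h_n\Big(\tfrac12\log\frac{\zeta_n}{h_n}+\tfrac34+o(1)\Big)\Big].$$

For convex nondecreasing losses with an asymptote, the value is the larger of the unconstrained value and the pure-drift payoff, up to an error that vanishes uniformly in $s$ and $B$. For an arbitrary Lipschitz loss, the value stays bounded exactly when $g(x)-Bx$ is bounded above, and we identify its limit. The main tool is a Bellman function that solves a delay equation.

## 1 Introduction

Abernethy, Frongillo and Wibisono [2] proved that the minimax price of a convex option against a variance-constrained adversary converges to the Black–Scholes price. They asked what happens when the investor's positions are limited.

Chen [5] studied the per-step bound $|\Delta_m|\le B$ for convex nondecreasing losses with Lipschitz constant $L>B$. He showed that the value has Lipschitz constant $B+(L-B)\alpha_n$, and he determined the premium over the unconstrained value up to $O(1)$ for losses with an asymptote. His sharpest result [5, Theorem 6.4] concerns piecewise-linear losses equal to $Lx+\beta$ on $[s^*,\infty)$. With $M=g(0)-\beta$, it reads
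$$V_n^B(s)=(L-B)(\alpha_n-1)s+Ls+\beta\qquad\text{if }\ \zeta_n=h_n\ \text{ and }\ s\alpha_n>s^*+\frac{M}{L-B}.$$

The condition $\zeta_n=h_n$ is essential to that proof, because it forces every path to end below the pure-drift endpoint $s\alpha_n$. With a wider support the adversary can overshoot this endpoint. We compute how much overshooting is worth, and use the answer to evaluate the game.

**Contributions.**

1. **Exact identity for every support radius** (theorem 4.1, §4). The identity holds for all $\zeta_n\ge h_n$, without convexity, monotonicity or piecewise linearity. For convex losses the threshold becomes $\max\{s^*,M/(L-B)\}/(1-\varepsilon_n)$. Here $\varepsilon_n=O(n^{-1/2}\log n)$ is explicit, and it is zero when $\zeta_n=h_n$. Proposition 4.3 treats smooth tails.

2. **Sharp threshold and boundary layer** (theorem 4.4, §4). For a class that includes calls and straddles, $\varepsilon_n$ is optimal up to $o(h_n)$. We also find the profile of the value below the threshold.

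3. **A formula uniform in the state and the action bound** (theorem 5.2, §5). It replaces the $O(1)$ remainder of [5, Theorem 6.3] by a uniformly vanishing one. It also gives the exact constant in the window $L-B\asymp e^{-\sqrt{cn}}$ where Black–Scholes pricing breaks down.

4. **Classification of Lipschitz losses** (theorem 5.4, §5). The value either diverges or converges to the optimal-stopping price of the least $B$-Lipschitz majorant of the loss.

5. **Aggregate budgets** (theorem 8.1, §8). The relative error $o(1)$ in [5, Theorem 11.5] is reduced to an additive error $o(1)$.

**Organization.** §2 defines the game and §3 proves the overshoot inequality. §§4–5 contain the main results, and §6 applies them to options. Earlier work is discussed in §7, and aggregate budgets and open problems in §8.

## 2 Sequential Games with Bounded Actions

### 2.1 Problem setting

We use the game of [5, Definition 5.1], with no shape restriction on the loss.

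**Definition 2.1** (Bounded-action game). Fix $c>0$, $B\ge0$ and a Lipschitz function $g\colon[0,\infty)\to\mathbb R$. Put $h=h_n=\sqrt{e^{c/n}-1}$ and $\alpha_n=(1+h)^n$, and let $\zeta=\zeta_n\in[h,1)$. Let $\mathcal T_n$ be the set of laws on $[-\zeta,\zeta]$ with second moment at most $h^2$. Set $V_n^B(\cdot,n)=g$ and
$$V_n^B(s,m)=\sup_{\mu\in\mathcal T_n}\Big\{\mathbb E_\mu V_n^B(s(1+T),m+1)-Bs\,|\mathbb E_\mu T|\Big\}.\tag{1}$$
The same recursion over centered laws defines $V_n^\infty$. We omit the argument $m$ when it is $0$. The *premium* is $\Phi_n^B=V_n^B-V_n^\infty$. All limits are taken with $c$ fixed and $\zeta_n\to0$.

By Sion's theorem [12], the right side of (1) is the one-step minimax value for a player who holds $\Delta\in[-B,B]$ shares and earns $\Delta sT$.

An *adversary* is an adapted process $S_m=S_{m-1}(1+T_m)$, with $S_0=s$, whose conditional return laws lie in $\mathcal T_n$. Its drifts $a_m=\mathbb E[T_m\mid\mathcal F_{m-1}]$ satisfy $|a_m|\le h$. By dynamic programming, $V_n^B(s)$ is the supremum over adversaries of the left side of
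$$\mathbb E\Big[g(S_n)-B\sum_{m=1}^nS_{m-1}|a_m|\Big]\ \le\ Bs+\mathbb Ef(S_n),\qquad f(x):=g(x)-Bx.\tag{2}$$
The inequality follows from $\mathbb E\sum S_{m-1}a_m=\mathbb ES_n-s$. It is an equality if all $a_m\ge0$. In particular, *pure drift* $T_m\equiv h$ earns
$$D_n^B(s):=g(s\alpha_n)-Bs(\alpha_n-1)=Bs+f(s\alpha_n).$$

### 2.2 Removing drift

**Lemma 2.2** (Centering). *Let $T$ have law in $\mathcal T_n$ and mean $a$. There is a centered $T'$ with $|T'|\le|T|$ such that $T'\le T$ if $a\ge0$, and $T'\ge T$ if $a\le0$. Moreover:*

(a) *If $g$ is $B$-Lipschitz, then $V_n^B(\cdot,m)=V_n^\infty(\cdot,m)$ for every $m$.*

(b) *If $g$ is convex, so is $V_n^B(\cdot,m)$. If $g$ is also nondecreasing, the adversary may be restricted to $a_m\ge0$.*

*Proof.* For $a>0$ take $T'=(\mathbb ET^-/\mathbb ET^+)T^+-T^-$. The case $a<0$ is symmetric, and for $a=0$ take $T'=T$. In each case the law of $T'$ lies in $\mathcal T_n$ and $\mathbb E|T-T'|=|a|$.

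(a) If the continuation value is $B$-Lipschitz, replacing $T$ by $T'$ in (1) loses at most $Bs|a|$ and saves the penalty $Bs|a|$. A supremum over centered laws is again $B$-Lipschitz, since $\mathbb E[1+T']=1$. Now use backward induction.

(b) Convexity passes through (1). If $g$ is nondecreasing, then $V_n^B(x,m)\ge g(x)\ge g(0)=V_n^B(0,m)$. So the convex function $V_n^B(\cdot,m)$ is nondecreasing, and $T'$ is at least as good as $T$ when $a<0$. □

### 2.3 The moving frame

Let $Y_m=S_m(1+h)^{n-m}$ be the endpoint reached by switching to pure drift after step $m$. Then $Y_0=s\alpha_n$ and $Y_n=S_n$. Put
$$\gamma=\frac h{1+h},\qquad r=r_n=\frac\zeta h,\qquad b=r-1,\qquad \eta_m=\frac{T_m}h-1,\qquad Q(t)=t+\frac{t^2}2 .$$
The dynamics and the constraints become
$$Y_m=Y_{m-1}(1+\gamma\eta_m),\qquad -r-1\le\eta_m\le b,\qquad \mathbb E[Q(\eta_m)\mid\mathcal F_{m-1}]\le0.\tag{3}$$

## 3 The Overshoot Inequality

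Define $\kappa(1)=0$ and
$$\kappa(r)=\frac12\log r+\frac34+\frac{r-1-\log r}{2(r-1)^2}\quad(r>1),\qquad\qquad \varepsilon=\varepsilon_n=\gamma\,\kappa(r_n).\tag{4}$$
The last fraction lies in $(0,1/4)$. Hence $\varepsilon\le h(1+\frac12\log r)\le\zeta<1$, and $\varepsilon_n=O(n^{-1/2}\log n)$.

### 3.1 The Bellman function

**Lemma 3.1** (Bellman function). *Let $r>1$, $\kappa=\kappa(r)$, $\omega=2/(r+1)$ and $z_1=\kappa-\frac12(b+\log r)$. There is a convex $C^1$ function $u=u_r$ on $\mathbb R$, with derivative $v\in(0,1]$, such that the following hold with $\xi(z):=\min\{b,1/v(z)-1\}$.*

(i) *$u(z)\ge z_+$ everywhere, $u(z)=z$ for $z\ge\kappa$, and $u(z)\le\omega\,u(z+b)$ for $z\le z_1$.*

(ii) *For $z\le z_1$ we have $\xi(z)=b$. For $z\in[z_1,\kappa]$, the number $\xi=\xi(z)$ satisfies*
$$\kappa-z=\tfrac12\big(\xi+\log(1+\xi)\big),\qquad u(z)-z=\frac{\xi^2}{2(1+\xi)}.$$

(iii) *For all $z\in\mathbb R$ and $t\le b$,*
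$$u(z+t)\le u(z)+v(z)Q(t),\tag{5}$$
*with equality at $t=\xi(z)$.*

*Proof.* **Construction.** Put $A=Q(b)$, so that $\omega=b/A<1$. Put $z_2=\kappa-b$, so that $0<z_1-z_2=\frac12(b-\log r)\le b^2/4$. Let $v=1$ on $[\kappa,\infty)$, and define $v$ on $[z_1,\kappa]$ by
$$z=\kappa+\tfrac12(\log v+1-1/v),\qquad 1/r\le v\le1 .$$
Write $q=v'$. On $[z_1,\kappa)$ we have
$$q=\frac{2v^2}{1+v},\qquad w(z):=\int_z^\infty(1-v)=\frac{(1-v(z))^2}{2v(z)}.\tag{6}$$
On $(-\infty,z_1]$, let $v$ be the unique bounded solution of the delay equation
$$v(z)=\frac1A\int_z^{z+b}v(t)\,dt.\tag{7}$$
It exists because the right side is a contraction with constant $\omega$. The two definitions agree at $z_1$, since $b-w(z_1)=b-b^2/(2r)=A/r$.

For $z<z_1$, equation (7) gives
$$Aq(z)=v(z+b)-v(z).\tag{8}$$
Both one-sided limits of $q$ at $z_1$ equal $\omega/r$. So $q$ is bounded, is continuous except at $\kappa$, and also satisfies (7).

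A bounded solution of (7) that is nonnegative on $[z_1,\infty)$ is nonnegative everywhere, since a negative infimum $I$ would satisfy $I\ge\omega I$. Applying this to $q$ and to $v-q$ gives $0\le q\le v$. Thus $v$ is nondecreasing and positive.

By (7), $v(z)\le\omega v(z+b)$ for $z\le z_1$, so $u(z):=\int_{-\infty}^zv$ is finite. Integrating (7) shows that $u$ satisfies (7) too. Hence $u(z)\le\omega u(z+b)$ for $z\le z_1$.

**The constant.** Changing variables by (6),
$$\int_{z_1}^\kappa w=\int_{1/r}^1\frac{(1-v)^2(1+v)}{4v^3}\,dv=\frac14\Big(\frac{b^2}2-\log r+\frac br\Big),\qquad u(\kappa)-u(z_1)=\frac12\Big(\log r+\frac br\Big).$$
Insert $u(z_1+t)=u(z_1)+t+w(z_1+t)-b^2/(2r)$ into $Au(z_1)=\int_0^bu(z_1+t)\,dt$. This gives
$$u(z_1)=\frac1r+\frac14-\frac{\log r-b/r}{2b^2}.$$
Adding $u(\kappa)-u(z_1)$ and comparing with (4), we find $u(\kappa)=\kappa$. Parts (i) and (ii) follow.

**Downward moves.** From $q\le v$ we get $v(z-t)\ge v(z)e^{-t}\ge v(z)(1-t)$ for $t\ge0$. Integration gives (5) for negative increments.

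**Upward moves from $z\ge z_2$.** For $z\le x\le z+b$ put
$$J(z,x)=u(x)-u(z)-v(z)Q(x-z)=\int_z^xH_z,\qquad H_z(t)=v(t)-v(z)(1+t-z).$$
We must show $J\le0$. Note that $H_z(z)=0$ and $H_z'=q-v(z)$.

If $z\le z_1$, then $J(z,z+b)=0$ by (7). If $z\ge z_1$ and $x\ge\kappa$, then (6) gives
$$J(z,x)=-\tfrac12v(z)\big(x-z-\xi(z)\big)^2\le0 .$$
By (ii), $z+\xi(z)\ge\kappa$ for $z\ge z_1$. So these two facts prove the equality statement in (iii).

If $z\in[z_2,z_1]$, then $H_z\ge1-rv(z)\ge0$ on $[\kappa,z+b]$, and so $J(z,x)\le J(z,z+b)=0$ on that interval. Thus $J(z,x)\le0$ whenever $z\ge z_2$ and $x\ge\kappa$.

Now let $z_2\le z\le x<\kappa$. The function $q$ decreases on $[z_2,z_1]$ by (8), and increases on $[z_1,\kappa)$ by (6). Since $q(z)\le v(z)$, the function $H_z$ can change sign on $[z,\kappa]$ only from negative to positive. Hence $J(z,x)\le\max\{0,J(z,\kappa)\}=0$.

**Upward moves from $z<z_2$.** Suppose that $J^*=\sup J>0$. Since $J\to0$ as $z\to-\infty$, the supremum is attained at some $(z,x)$ with $z<z_2$ and $z<x<z+b$.

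If $x\le z_1$, then (7) for $u$ and $v$ gives $J^*=A^{-1}\int_0^bJ(z+t,x+t)\,dt\le\omega J^*$, which is impossible. So $z_1<x<z+b<\kappa$. Maximality in $x$ gives
$$H_z(x)=0,\qquad q(x)\le v(z).\tag{9}$$
On $[z_1,\kappa)$, formula (6) yields
$$q\ge\omega v,\qquad(\log q)'=\frac{2v}{1+v}\cdot\frac{2+v}{1+v}\ge\frac{3\omega}2.\tag{10}$$
By (9) and (10), $\omega(1+x-z)\le1$, that is, $x-z\le b/2$. Next,
$$0>-J^*=\int_x^{z+b}H_z=\int_x^{z+b}(z+b-t)\big(q(t)-v(z)\big)\,dt .$$
So $v(z)$ exceeds the average of $q$ under a triangular density on $[x,z+b]$, whose mean is at least $x+b/6$. By (10) and Jensen's inequality,
$$v(z)>\bar q:=q(z_1)e^{\omega b/4}.$$

We claim that $q\le\bar q$ on $[z,z_1]$. On $[z_2,z_1]$, equation (8) gives $Aq'=-q$, so $q\le q(z_1)e^{b^2/(4A)}=\bar q$. For $t\in(z,z_2)$ we have $z_1+b/2<t+b<\kappa$, so (8) and (10) give
$$Aq'(t)=q(t+b)-q(t)\ge\bar q-q(t).$$
Thus $e^{t/A}(q(t)-\bar q)$ is nondecreasing on $[z,z_2]$ and nonpositive at $z_2$. This proves the claim.

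It follows that $H_z'<0$ on $[z,z_1]$. On $[z_1,x]$ we have $H_z'\le q(x)-v(z)\le0$. This contradicts $H_z(z)=H_z(x)=0$. □

### 3.2 Transfer to the game

**Proposition 3.2** (Overshoot inequality). *Let $r>1$ and $\bar y>0$, and put*
$$Z_m=\kappa+\frac{Y_m/\bar y-1}\gamma=\frac{Y_m-(1-\varepsilon)\bar y}{\gamma\bar y}.\tag{11}$$
*For every adversary, $u(Z_m)$ is a supermartingale. Moreover, for every $r\ge1$, every adversary and every $m\le n$,*
$$\mathbb E\max\big\{S_m,\ (1-\varepsilon)s(1+h)^m\big\}\le s(1+h)^m.\tag{12}$$

*Proof.* Put $\theta=Y_{m-1}/\bar y$, so that $Z_m=Z_{m-1}+\theta\eta_m$. If $\theta\le1$, then $\theta\eta_m\le b$ and $Q(\theta\eta_m)\le\theta Q(\eta_m)$. The supermartingale inequality follows from (5) and (3).

Let $\theta>1$, so that $u(Z_{m-1})=Z_{m-1}$. Inequality (5) at the point $\kappa$ gives $u(z)\le z+\frac12(\kappa-z)_+^2$. Since $1+\gamma\eta_m>0$, we have $\kappa-Z_m=(1-\theta(1+\gamma\eta_m))/\gamma\le-\eta_m$. Therefore
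$$u(Z_m)\le Z_{m-1}+\theta\eta_m+\tfrac12\eta_m^2\le u(Z_{m-1})+\theta Q(\eta_m),$$
and (3) applies again.

Taking $\bar y=Y_0$ gives $\mathbb E(Z_m)_+\le u(\kappa)=\kappa$, which is (12). For $r=1$, inequality (12) holds because $S_m\le s(1+h)^m$. □

## 4 The Exact Value and Its Threshold

**Theorem 4.1** (Exact identity). *Let $g$ be any $L$-Lipschitz loss, and let $0\le B\le L$ and $\zeta_n\in[h_n,1)$.*

(a) *For every $s>0$,*
$$\max_{s\le x\le s\alpha_n}f(x)\ \le\ V_n^B(s)-Bs\ \le\ \max_{0\le x\le(1-\varepsilon_n)s\alpha_n}f(x)+(L-B)\,\varepsilon_n\,s\alpha_n .$$

(b) *Suppose that $g(x)=\ell x+\beta$ on $[s^*,\infty)$, with $\ell>B$. Put $y_*=(\max_{[0,s^*]}f-\beta)/(\ell-B)$. If $s\alpha_n\ge y_*/(1-\varepsilon_n)$, then pure drift is optimal and*
$$V_n^B(s)=(\ell-B)(\alpha_n-1)s+\ell s+\beta.\tag{13}$$
*For convex $g$ we have $y_*=\max\{s^*,M/(\ell-B)\}$, where $M=g(0)-\beta$.*

*Proof.* Write $y=s\alpha_n$ and $y'=(1-\varepsilon)y$.

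(a) Every $x\in[s,y]$ is the endpoint of a deterministic nondecreasing adversary. The equality case of (2) gives the lower bound. For the upper bound, use $f(x)\le\max_{[0,y']}f+(L-B)(x-y')_+$ in (2). By (12), $\mathbb E(S_n-y')_+\le\varepsilon y$.

(b) We have $y'\ge y_*\ge s^*$, and $f(x)\le\beta+(\ell-B)\max\{x,y'\}$ for all $x$. By (12), $\mathbb Ef(S_n)\le\beta+(\ell-B)y=f(y)$, and pure drift attains this bound. If $f$ is convex, its maximum on $[0,s^*]$ is at an endpoint. □

**Remark 4.2** (Wide supports and rescaled limits). Theorem 6.4 of [5] adds, without proof, that $\alpha_n$ should be replaced by $(1+\zeta_n)^n$ when $\zeta_n>h_n$. Part (b) shows that the correct factor is still $\alpha_n$. Part (a) gives the rescaled limits asked for in [5, §11]. For every Lipschitz loss, $V_n^B(y/\alpha_n)\to\max_{[0,y]}f$. If $g(x)/x\to\ell$, then $V_n^B(s)/\alpha_n\to(\ell-B)_+s$.

For smooth tails and $\zeta_n=h_n$, [5, Proposition 6.6] bounds the distance of the value from the right side of (13). The next result determines the value exactly.

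**Proposition 4.3** (Smooth tails). *Let $g$ be Lipschitz, and $C^2$ near infinity with $g'(x)\to\ell>B$ and $\limsup_{x\to\infty}xg''(x)<\infty$. There are $n_1$ and $y_1$, independent of $\zeta_n$, such that $V_n^B(s)=D_n^B(s)$ whenever $n\ge n_1$ and $s\alpha_n\ge y_1$.*

*Proof.* For large $y$ put $f_y(t)=(f(ty)-f(y))/(yf'(y))$. Then $f_y(1)=0$, $f_y'(1)=1$, and $f_y''\le C$ on $[\frac12,2]$ for some $C\ge1$ independent of $y$. Since $f(x)=(\ell-B)x+o(x)$,
$$\sup_{t\ge0}\frac{|f_y(t)-(t-1)|}{1+t}\to0\qquad(y\to\infty).$$
Fix $p>C+1$ and let $\phi(t)=(t^p-1)/p$. On a fixed neighborhood of $1$ we have $\phi''>C$, and hence $f_y\le\phi$. Outside it, $(\phi(t)-(t-1))/(1+t)$ has a positive lower bound. So $f_y\le\phi$ everywhere once $y\ge y_1$.

Choose $n_1$ so that $(p-1)2^{p-2}\gamma\le1$ for $n\ge n_1$. Since $0<1+\gamma\eta_m\le2$, Taylor's formula gives $(1+\gamma\eta_m)^p\le1+p\gamma Q(\eta_m)$. By (3), $Y_m^p$ is a supermartingale. For $y=s\alpha_n\ge y_1$ we conclude that
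$$\mathbb Ef(S_n)\le f(y)+yf'(y)\,\mathbb E\phi(S_n/y)\le f(y).$$
Now apply (2). □

**Theorem 4.4** (Boundary layer and sharp threshold). *In theorem 4.1(b), let $g$ be convex with $M>0$ and $M/(\ell-B)\ge s^*$, so that $y_*=M/(\ell-B)$. Assume $\zeta_n\to0$ and $\liminf r_n>1$. Uniformly for $|z|\le\log n$,*
$$V_n^B\Big(\frac{y_*(1+\gamma z)}{\alpha_n}\Big)=g(0)+M\gamma\,\big(u_{r_n}(z)+o(1)\big).\tag{14}$$
*The states at which (13) holds form a half-line $[s_n,\infty)$, and*
$$s_n\alpha_n=y_*\big[1+h_n\big(\kappa(r_n)+o(1)\big)\big].$$

*Proof.* Let $s=y_*(1+\gamma z)/\alpha_n$, which is $o(\gamma)$. Use (11) with $\bar y=y_*/(1-\varepsilon)$. Then $Z_0=(1-\varepsilon)z$. Since $u$ is $1$-Lipschitz, $u(z)=O(\log n)$ and $\varepsilon\log n\to0$, we have $u(Z_0)/(1-\varepsilon)=u(z)+o(1)$.

**Upper bound.** By convexity, $f(x)\le g(0)+(\ell-B)(x-y_*)_+$, with equality for $x\ge y_*$. That is,
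$$f(S_n)\le g(0)+\frac{M\gamma}{1-\varepsilon}(Z_n)_+,\quad\text{with equality if }Z_n\ge0.\tag{15}$$
Now apply (2) and proposition 3.2.

**The adversary.** By passing to subsequences we may assume one of two cases.

- If $r_n$ has a finite limit, fix an integer $j\ge1$ and put $d=jb$. By lemma 3.1(i), $u(\kappa-d)\le\omega^j\kappa$.
- If $r_n\to\infty$, put $j=1$ and $d=b/(1+\gamma b)$. Since $\gamma b\le\zeta\to0$, we have $\kappa-d\le z_1$ for large $n$. Hence $u(\kappa-d)\le\omega\kappa+(b-d)/r\le\omega\kappa+\zeta\to0$.

Let $\tau$ be the exit time of $Z$ from $I=[\kappa-d,\kappa)$. At a state $x\in I$, write $\xi=\xi(x)$ and $\theta=1-\gamma(\kappa-x)$. For large $n$ we have $\theta\in[\frac12,1]$. The adversary plays $\eta=\xi$ with probability $\pi$, and $\eta=-\gamma$ otherwise, where
$$\pi Q(\xi)=(1-\pi)(\gamma-\gamma^2/2).$$
This law satisfies (3), and both returns $T=h(1+\eta)$ are positive. The next state is $x+\theta\eta$.

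**Loss per step.** By convexity, the bound $v\le1$ and the equality in (5),
$$u(x-\theta\gamma)\ge u(x)-v(x)\gamma,\qquad u(x+\theta\xi)\ge u(x)+v(x)Q(\xi)-\gamma(\kappa-x)\xi .$$
Lemma 3.1(ii) gives $\kappa-x\le j\xi$, and $\pi\le\gamma/Q(\xi)\le2\gamma/\xi^2$. Therefore
$$\mathbb E\,u(x+\theta\eta)\ge u(x)-(2j+1)\gamma^2.\tag{16}$$

**Duration.** An upward move from $x\ge z_1$ leaves $I$ once $4\gamma r\le1$. Indeed,
$$\xi-(\kappa-x)=\tfrac12\big(\xi-\log(1+\xi)\big)\ge\frac{\xi^2}{4(1+\xi)}\ge\gamma\xi^2\ge(1-\theta)\xi .$$
Any run of $k=\lfloor2d/\gamma\rfloor+1$ downward moves also leaves $I$.

If $r_n\to\infty$, the choice of $d$ gives $\theta b\ge\kappa-x$ on $I$, so every upward move leaves $I$. Then $\tau\le k=O(r/\gamma)=O(\zeta n)$.

If $r_n$ has a finite limit, each step is an upward move that stays in $I$ with probability at most $\gamma/Q(b)$. From any state, exit therefore occurs within $k$ steps with probability at least $(1-\gamma/Q(b))^k$, which is bounded away from zero. Hence $\mathbb E\tau=O(1/\gamma)=O(\sqrt n)$.

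In both cases $\gamma^2\,\mathbb E\tau\to0$ and $\kappa\Pr(\tau>n/2)\to0$.

**Lower bound.** Follow this strategy until $\sigma=\tau\wedge\lfloor n/2\rfloor$. By (16), $\mathbb Eu(Z_\sigma)\ge u(Z_0)-o(1)$. The event $\{Z_\sigma<\kappa\}$ contributes at most $u(\kappa-d)+o(1)$ to this expectation.

If $Z_\sigma\ge\kappa$, continue with pure drift, so that $Z_n=Z_\sigma=u(Z_\sigma)$. Otherwise play $T=0$ to the end. Then $S_n\le\bar y(1+h)^{-n/2}$, so $f(S_n)=g(0)+o(\gamma)$. All returns are nonnegative, so (2) is an equality. With (15) we obtain
$$V_n^B(s)\ge g(0)+M\gamma\big(u(z)-u(\kappa-d)-o(1)\big).$$
In the first case let $j\to\infty$. This proves (14).

**Threshold.** Let $R(s)$ be the left side of (13) minus the right side. It is convex by lemma 2.2(b). It is nonnegative because $V_n^B\ge D_n^B$ and $g(x)\ge\ell x+\beta$. It vanishes for $s\alpha_n\ge y_*/(1-\varepsilon)$. So its zero set is a half-line $[s_n,\infty)$, with $s_n\alpha_n\le y_*[1+h(\kappa+o(1))]$.

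Fix $0<\delta<\frac12\liminf(r_n-1)$ and take $z=\kappa-\delta$ in (14). Then $R(s)=M\gamma(u(z)-z+o(1))$. By lemma 3.1(ii), $u(z)-z$ is a positive number that depends only on $\delta$. Thus $s_n\alpha_n>y_*(1+\gamma(\kappa-\delta))$ for large $n$. Finally let $\delta\downarrow0$. □

When $\zeta_n=h_n$ we have $\varepsilon_n=0$, and the threshold is again sharp. Indeed, $V_n^B(s)\ge g(s)$ shows that (13) requires $s\alpha_n\ge y_*-O(1/\alpha_n)$.

## 5 Premium Characterization

Let $G_t=\exp(\sqrt c\,W_t-ct/2)$, where $W$ is a Brownian motion. For Lipschitz $\phi$ put $\mathcal A_t\phi(s)=\sup_{\tau\le t}\mathbb E\phi(sG_\tau)$, the supremum being over stopping times. For convex $\phi$, the number $\mathcal A_1\phi(s)=\mathbb E\phi(sG_1)$ is the Black–Scholes price.

The following lemma is a variant of the limit theorems in [2, 11]. We include a proof for our hypotheses.

**Lemma 5.1** (Martingale limit). *Let $\phi$ be Lipschitz, $t\in(0,1]$ and $k=\lfloor tn\rfloor$. The supremum of $\mathbb E\phi(S_k)$ over martingale adversaries converges to $\mathcal A_t\phi(s)$.*

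*Proof.* Every centered law on $[-\zeta,\zeta]$ is a mixture of centered laws on at most two points. So Skorokhod embedding, with independent randomization, realizes any martingale adversary as $S_m=sG_{\sigma_m}$. On $[\sigma_{m-1},\sigma_m]$ the martingale $G/G_{\sigma_{m-1}}-1$ is bounded by $\zeta$, and its quadratic variation grows at rate at least $c(1-\zeta)^2$.

Hence $\sigma_m-\sigma_{m-1}$ has conditional mean at most $h^2/(c(1-\zeta)^2)=(1+o(1))/n$. At any instant of the interval, the expected remaining duration is $O(\zeta^2)$. Integrating this bound over the interval shows that the conditional second moment is $O(\zeta^2/n)$. By Chebyshev's inequality, $(\sigma_k-t)_+\to0$ in probability, uniformly over adversaries.

Since $\mathbb EG_{\sigma_k}^2\le e^c$, it follows that $\mathbb E|G_{\sigma_k}-G_{\sigma_k\wedge t}|\to0$. Randomization does not increase an optimal-stopping value, so this gives the upper bound.

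For the lower bound, embed the symmetric walk with returns $\pm h$. The durations are i.i.d., with mean $(1+o(1))/n$ and second moment $O(n^{-2})$. So $\max_{m\le n}|\sigma_m-m/n|\to0$ in probability. Given $\tau\le t$, freeze the walk at $\nu=\min\{m:\sigma_m\ge\tau\}\wedge k$. Then $\sigma_\nu\to\tau$ in probability, and the same $L^2$ bound gives $\mathbb E\phi(sG_{\sigma_\nu})\to\mathbb E\phi(sG_\tau)$. □

**Theorem 5.2** (Two strategies suffice). *Let $g(x)=Lx+\beta+\psi(x)$ be convex and nondecreasing, with $\psi(x)\to0$ as $x\to\infty$, and put $M=\psi(0)$. There is an absolute constant $C$ such that, if $h_n\le\frac14$, then for all $s>0$, $B\in[0,L]$ and $\zeta_n\in[h_n,1)$,*
$$0\ \le\ V_n^B(s)-\max\big\{V_n^\infty(s),\,D_n^B(s)\big\}\ \le\ CM\sqrt{h_n\log(1/h_n)}.$$
*If $(L-B)s\alpha_n\ge2M$, then also $V_n^B(s)\le D_n^B(s)+M\varepsilon_n$.*

*Proof.* The lower bound is immediate. Assume $\beta=0$, and write $\lambda=L-B$ and $y=s\alpha_n$. Then $f(x)=\lambda x+\psi(x)$ and $V_n^\infty(x,m)=Lx+P_m(x)$, where $P_m$ is the martingale value of $\psi$.

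The functions $\psi=P_n\le\dots\le P_0$ are convex and nonincreasing, with values in $[0,M]$. Hence
$$P_m(tx)\le P_m(x)+M(1-t)_+\qquad(t,x\ge0).\tag{17}$$

**Case $\lambda y\ge2M$.** We have $\varepsilon\le h(1+\frac12\log(1/h))\le\frac12$, so $f((1-\varepsilon)y)\ge M=f(0)$. By convexity of $f$, theorem 4.1(a) and (17),
$$V_n^B(s)-Bs\le\lambda y+\psi((1-\varepsilon)y)\le f(y)+M\varepsilon .$$
This proves both claims in this case.

**Case $\lambda y<2M$.** By lemma 2.2(b) we may assume $0\le a_m\le h$. Then $P_m(S_m)$ is a supermartingale, because centering lowers the return and $P_m$ is nonincreasing. Put
$$\Gamma_m=\prod_{i\le m}\frac{1+a_i}{1+h},\qquad N_m=\prod_{i\le m}\frac{1+T_i}{1+a_i}.$$
Here $\Gamma$ is predictable, $N$ is a martingale, $Y_m=y\Gamma_mN_m$ and $S_m\ge sN_m$. Also
$$\mathbb E\big[(N_m/N_{m-1})^2\mid\mathcal F_{m-1}\big]\le1+h^2-a_m^2\le1+2h(h-a_m)\le\Big(\frac{1+h}{1+a_m}\Big)^{4h}.$$
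So $N_m^2\Gamma_m^{4h}$ is a supermartingale. Let $\tau=\min\{m:\Gamma_m\le h\}\wedge n$. Since $\Gamma_\tau\ge h/2$,
$$\mathbb E(N_\tau-1)^2\le(2/h)^{4h}-1=O\big(h\log(1/h)\big).\tag{18}$$

On $\{\Gamma_\tau\le h\}$, the supermartingale properties of $Y_m$ and $P_m(S_m)$, together with (17), give
$$\mathbb E[f(S_n)\mid\mathcal F_\tau]\le\lambda Y_\tau+P_\tau(S_\tau)\le2MhN_\tau+P_0(s)+M|N_\tau-1| .$$
On the complementary event, $\tau=n$ and $S_n=xN_\tau$ for some $x\in[s,y]$. There (17) and convexity give
$$f(S_n)\le f(x)+2M|N_\tau-1|\le\max\{f(s),f(y)\}+2M|N_\tau-1| .$$
Both $Bs+P_0(s)$ and $Bs+f(s)=g(s)$ are at most $V_n^\infty(s)$. Take expectations and use (2) and (18). □

**Corollary 5.3** (Critical action bound). *Let $g$ be as in theorem 5.2, fix $s>0$, and let $B_n\in[0,L]$ satisfy $(L-B_n)\,e^{\sqrt{cn}-c/2}\to\chi\in[0,\infty]$. Then*
$$\Phi_n^{B_n}(s)\ \to\ \big(\chi s-\mathbb E\psi(sG_1)\big)_+ .$$

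*Proof.* Since $\alpha_n\sim e^{\sqrt{cn}-c/2}$, we have $D_n^{B_n}(s)\to Ls+\beta+\chi s$. By lemma 5.1, $V_n^\infty(s)\to Ls+\beta+\mathbb E\psi(sG_1)$. Apply theorem 5.2. □

**Theorem 5.4** (Classification of Lipschitz losses). *Fix a Lipschitz loss $g$, a bound $B\ge0$ and a state $s>0$. If $\sup f=\infty$, then $V_n^B(s)$ and $\Phi_n^B(s)$ tend to infinity. Otherwise*
$$V_n^B(s)\to\mathcal A_1\hat g(s),\qquad \hat g(x):=\sup_{x'\ge0}\big\{g(x')-B|x'-x|\big\},$$
*and $\Phi_n^B(s)\to\mathcal A_1\hat g(s)-\mathcal A_1g(s)$.*

*Proof.* By lemma 5.1, $V_n^\infty(s)\to\mathcal A_1g(s)$, so it suffices to treat $V_n^B$. The divergent case follows from the lower bound in theorem 4.1(a).

If $\sup f<\infty$, then $\hat g(x)\le\sup f+Bx$, so $\hat g$ is a finite $B$-Lipschitz majorant of $g$. Replacing $g$ by $\hat g$ can only increase the value. Lemmas 2.2(a) and 5.1 then give $\limsup V_n^B(s)\le\mathcal A_1\hat g(s)$.

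Conversely, fix $t<1$ and $R>1$, and define the Lipschitz function
$$\hat g_R(x)=\max_{1/R\le\theta\le R}\big\{g(\theta x)-B|\theta-1|x\big\}.$$
The adversary plays a martingale for $\lfloor tn\rfloor$ steps. From the state $x$ reached, it moves deterministically and monotonically to a maximizer $\theta x$ and stays there. This takes $O(\sqrt n)$ steps and costs exactly $B|\theta-1|x$. By lemma 5.1, $\liminf V_n^B(s)\ge\mathcal A_t\hat g_R(s)$.

As $R\to\infty$ we have $\hat g_R\uparrow\hat g$ on $(0,\infty)$. Apply monotone convergence, and then let $t\uparrow1$. □

Theorem 5.4 and corollary 5.3 answer the two questions of [5, §7.3].

## 6 Application: Robust Option Pricing

The AFW calibration $\liminf n\zeta_n^2/\log n>16c$ implies $r_n\to\infty$. Hence $\kappa(r_n)=\frac12\log r_n+\frac34+o(1)$. Let $0<B<1$.

- **Call**, $g(x)=(x-K)_+$. The price equals $(1-B)(\alpha_n-1)s+s-K$ exactly when $s\ge s_n$. Theorem 4.4, with $y_*=K/(1-B)$, gives the threshold stated in the abstract.

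- **Nearly sufficient capital.** For the call with bounds $B_n\le1$, the price converges to Black–Scholes if and only if $\limsup\,(1-B_n)\,s\,e^{\sqrt{cn}-c/2}$ is at most the Black–Scholes price of the *put* with strike $K$. This is corollary 5.3 along subsequences.

- **Straddle**, $g(x)=|x-K|$. The exact formula is the same as for the call, with $y_*=2K/(1-B)$. For fixed $s$ and large $n$, the two options have identical prices.

- **Put**, $g(x)=(K-x)_+$. Here $\hat g(x)=(K-Bx)_+$. The limit is the Black–Scholes price of $B$ puts with strike $K/B$.

- **Capped call**, $g(x)=\min\{(x-K)_+,H\}$. The limit at every state is $\mathcal A_1\hat g(s)$, with $\hat g(x)=(H-B(K+H-x)_+)_+$.

## 7 Related Work

**Minimax option pricing.** The game comes from [2], and an asymptotically optimal unconstrained hedge is given in [1]. Lam and Liu [10] study a related hedging game with interval constraints on returns. The bounded-action recursion, the pure-drift adversary, the growth factor $\alpha_n$ and the idea of comparing $S_n$ with $s\alpha_n$ are Chen's [5]. Lemma 2.2(a) extends his Proposition 4.10 to nonconvex losses.

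**Supermartingale inequalities.** The moment condition in (3) is the one studied by Hajek [8], who proved a tight tail bound for the maximum, related to the Dubins–Savage inequality [6]. He also showed that the expected maximum can be infinite when jumps are unrestricted. His extremal processes slide downward and then make one large jump, and the adversary in theorem 4.4 has the same form. The new ingredients here are the Bellman function for the stopped positive part under a cap on upward jumps, and its constant $\kappa(r)$.

**Portfolio constraints.** Pricing a constrained claim as an unconstrained dominating claim is the face-lifting principle of Broadie, Cvitanić and Soner [3]; see also [4]. Theorem 5.4 shows that this principle governs the limit of the discrete adversarial game whenever the dominating claim is finite.

**Limit theorems under variance uncertainty.** Lemma 5.1 belongs to the family of Peng's central limit theorem [11], for which Krylov [9] gives rates. Skorokhod embedding is used for similar approximations in [7]. We claim no novelty for that lemma.

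## 8 Discussion and Open Problems

**Aggregate budgets.** The overshoot inequality also sharpens the second model of [5]. Let $V_n^{\mathrm{agg},B}(s)$ be the inf-sup value of $\mathbb E[g(S_n)-\sum_m\Delta_m(S_m-S_{m-1})]$ over predictable positions with $\sum_m|\Delta_m|\le nB$. The strategies below refine Chen's two-phase adversary and late-hedging schedule [5, Theorems 11.4 and 11.5].

**Theorem 8.1** (Aggregate value). *Let $g$ be as in theorem 5.2, and fix $0<B<L$ and $s>0$. Write $nB=N^*L+\rho$, with $N^*$ an integer and $0\le\rho<L$. Then*
$$V_n^{\mathrm{agg},B}(s)=\big(L+(L-\rho)h_n\big)\,s\,(1+h_n)^{n-N^*-1}+\beta+o(1).$$

*Proof.* Put $k=n-N^*$, $x=s(1+h)^{k-1}$ and $\Lambda=L+(L-\rho)h$. Note that $x\to\infty$.

**Lower bound.** The adversary plays pure drift for $k-1$ steps, and then adds $hx$ at each of the remaining $N^*+1$ steps. Every increment lies in $[0,hx]$, so the hedge earns at most $nBhx$. The loss is at least $Lx(1+(N^*+1)h)+\beta-nBhx=\Lambda x+\beta$.

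**Upper bound.** The player holds nothing before step $k$, and holds $\rho$ shares at step $k$. After that it plays optimally with per-step bound $L$. This respects the budget. By lemma 2.2(a), the continuation value is $LS_k+\beta+P_k(S_k)$. For $\zeta\le\frac12$, the loss is therefore at most
$$\beta+\mathbb E\big[\Lambda S_{k-1}+P_0(S_{k-1}/2)\big].$$
Once $\Lambda x\ge4M$, separating the cases $t\le x/4$ and $t>x/4$ shows that
$$\Lambda t+P_0(t/2)\le\Lambda\max\{t,x/2\}+P_0(x/8)\qquad(t\ge0).$$
Since $\varepsilon\le\frac12$, inequality (12) bounds the loss by $\beta+\Lambda x+P_0(x/8)$.

Finally, a centered return satisfies $\mathbb E(1+T)^{-1}\le1+2h^2$. Markov's inequality for $1/S_n$ gives $P_0(t)\le\psi(\sqrt t)+Me^{2nh^2}/\sqrt t$. Hence $P_0(x/8)\to0$. □

**Remaining open problems.**

1. **Uniform rate.** We do not claim that the error $O(n^{-1/4}\sqrt{\log n})$ in theorem 5.2 is optimal. At $s\alpha_n=y_*$, theorem 4.4 shows that an error of order $\varepsilon_n$ occurs. Is that the true uniform order?

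2. **Other boundary layers.** When $s^*>M/(\ell-B)$, the threshold is set by the start of the affine tail. Theorem 4.1 still applies, but we have not determined the optimal correction of order $h_n$.
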